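# Short proofs for the inferential complexity of relational Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mauá and Cozman classified inference in relational Bayesian networks whose only combination function is max. It is PEXP-complete if the domain size is given in binary or the arity is unbounded. With a listed domain and bounded arity it is PSPACE-complete, and it is $\mathsf{PP}^{\Sigma_k^p}$-complete if, in addition, the nesting level is at most $k$. We give a shorter proof of this classification. The hardest part, PEXP-hardness, follows from one recurrence and the pigeonhole principle. For a binary domain size, it needs only relations of arity at most one and two unnested combination expressions. All the upper bounds for max come from a single sampling procedure. We also give brief proofs of the other entries in their summary table.

**Keywords:** Relational Bayesian networks; Probabilistic inference; Counting complexity

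## 1. Introduction

A Bayesian network describes a fixed set of random variables. The relational Bayesian networks (RBNs) of Jaeger [8] describe one such network for every finite domain, and use combination functions to let a variable depend on many elements at once. Mauá and Cozman [10] determined how the cost of inference depends on these functions. Their central result is the classification for max (Theorems 10–12 and 15 of [10]), and its longest proof is that of PEXP-completeness.

This paper gives a simpler proof of that result. The other rows of their summary table take only a few more lines, so we include them. Table 1 lists what is proved.

**Table 1.** Complexity of inference.

| Combination functions | Domain | Arity | Nesting | Complete for | Theorem |
|---|---|---|---|---|---|
| none | list or binary | bounded | – | PP | 3 |
| max | binary | bounded | bounded or not | PEXP | 4 |
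| max | list | unbounded | bounded or not | PEXP | 4 |
| max | list | bounded | unbounded | PSPACE | 5 |
| max | list | bounded | $\le k$ | $\mathsf{PP}^{\Sigma_k^p}$ | 5 |
| paired threshold and mean | list | bounded | $\le 2k$ | $\mathsf C_{k+1}\mathsf P$ | 7 |
| polynomial-time (common bound) | list | bounded | bounded | EXP | 8 |

Earlier PEXP-hardness proofs build a grid out of binary relations and then describe a nondeterministic computation on it. The proof in [10] follows Grädel [7]. It axiomatizes a linear order and defines its first element and successor. It then introduces state, symbol and head relations, with axioms for uniqueness, initialization, blanks, unchanged cells and transitions. Related results of Cozman and Polastro [4] and of Cozman and Mauá [3] go through domino tilings of an exponential torus.

Two observations replace this machinery. First, the reduction chooses the domain size. If $2^m$ elements draw distinct $m$-bit addresses, then every address occurs exactly once, so no order or grid has to be axiomatized. Second, if the coin tosses of a machine are written on its initial tape, then its history is the unique solution of a recurrence. No further axioms are needed to exclude malformed histories, and counting the solutions is immediate.

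The ingredients are known; our contribution is the shorter route through them. Storing binary numbers in unary predicates is a classical device in lower bounds for logics [9,12]. So is writing a computation as one word that obeys a local rule [11]. Chen et al. [2] use local tests on addressed cells for NEXP-hardness, and a factor $N!$ for relabelings, as in our count, appears in Beame et al. [1]. Sampling is the usual way to place inference in PP [5]. Fung et al. [6] read truth values from a two-element domain through a unary relation, as we do. The encoding of quantifiers by max is Jaeger's [8]. From [10] we take the encoding of counting quantifiers by threshold and mean, the use of tuples as elements, and the linearization of conditional probabilities. No result of [10] is assumed.

Sections 2 and 3 give the background on RBNs and on complexity classes. Section 4 contains the proofs, with the main one in Section 4.2. Section 5 concludes.

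## 2. Relational Bayesian networks

### 2.1. Syntax

A *probability formula* is one of the following:

- a rational constant in $[0,1]$;
- an atom $r(X_1,\dots,X_j)$;
- a convex combination $F_1F_2+(1-F_1)F_3$;
- a combination expression $\mathsf{comb}\{F_1,\dots,F_\ell\mid \mathbf Y;\alpha\}$.

Here the $F_i$ are probability formulas, $\mathbf Y$ is a tuple of variables bound by the expression, and $\alpha$ is a Boolean combination of equalities between variables. We omit an empty $\mathbf Y$ and a trivially true $\alpha$. Formulas are stored as syntax trees, in which a convex combination is a node with three children. The *nesting level* is the largest number of combination expressions along a branch.

An RBN is an acyclic directed graph on relation symbols, with a formula $F_r$ for each symbol $r$. This formula mentions only parents of $r$, and its free variables are among the arguments of $r$. We call $r$ *fair* if $F_r=1/2$.

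### 2.2. Semantics

Fix a domain $\{1,\dots,N\}$. An *interpretation* $\mu$ gives each ground atom $r(a)$ a value in $\{0,1\}$, and thereby gives each formula a value $F^\mu(a)$. A combination expression applies its function to the multiset containing $F_i^\mu(a,b)$ for every $i$ and every tuple $b$ such that $(a,b)$ satisfies $\alpha$. The functions max and mean have their usual meaning, and return 0 on the empty multiset. The function threshold returns 1 if some argument is at least $1/2$, and 0 otherwise.

The distribution $\mathbb P$ is obtained by drawing the ground atoms in turn, parents first, setting $r(a)=1$ with probability $F_r^\mu(a)$.

On 0/1 values, a convex combination means "if $F_1$ then $F_2$ else $F_3$". So a Boolean formula over $\neg,\wedge,\vee$ is a probability formula of linear size and nesting level 0. The quantifications $\exists\mathbf Y\,F$ and $\forall \mathbf Y\,F$ are expressed by $\max\{F\mid\mathbf Y\}$ and $1-\max\{1-F\mid\mathbf Y\}$.

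## 3. Counting classes

A language is in PP if some polynomial-time nondeterministic machine accepts on at least half of its paths exactly for the inputs in the language. The class PEXP is defined likewise, with time $2^{\mathrm{poly}(n)}$. Put $\Sigma_0^p=\mathsf C_0\mathsf P=\mathsf P$, $\Sigma_{k+1}^p=\mathsf{NP}^{\Sigma_k^p}$ and $\mathsf C_{k+1}\mathsf P=\mathsf{PP}^{\mathsf C_k\mathsf P}$. All reductions are polynomial-time many-one reductions.

For the classes within PSPACE we start, as [10] does, from quantified Boolean formulas.

**Input:** A rational $\gamma\in[0,1]$ and a formula $\Phi(\mathbf X)=Q_1\mathbf Y_1\cdots Q_k\mathbf Y_k\,\psi$, where $\mathbf X$ and the $\mathbf Y_i$ are tuples of Boolean variables and $\psi$ is quantifier-free.
**Decision:** Does $\Phi$ hold for at least a fraction $\gamma$ of the assignments to $\mathbf X$?

With quantifiers $\exists$ and $\forall$, this problem is PSPACE-hard for unbounded $k$ [11], and $\mathsf{PP}^{\Sigma_k^p}$-hard for each fixed $k\ge0$ [13,14]. With quantifiers "for at least a fraction $\theta$ of the assignments", where $\theta\in[0,1]$ is rational, it is $\mathsf C_{k+1}\mathsf P$-hard for each fixed $k\ge 0$ [13,14]. The proof of PEXP-completeness uses none of these facts.

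## 4. The complexity of inference

The *inference* problem is the following.

**Input:** An RBN, a domain, a query $\mathcal Q$ of the form $r(a)=1$, a conjunction $\mathcal E$ of such events with $\mathbb P(\mathcal E)>0$, and a rational $\gamma\in[0,1]$.
**Decision:** Is $\mathbb P(\mathcal Q\mid\mathcal E)\ge\gamma$?

The domain is either listed or given by $N$ in binary. *Bounded arity* refers to any fixed bound of at least 1.

We begin with one tool for membership and one for hardness. Let $d$ be the product of the denominators of $\gamma$ and of all occurrences of constants in the RBN. It has polynomially many bits.

Call a subformula *simple* if it is built from constants, atoms and arbitrary threshold expressions by convex combination and max. The values of a simple formula are multiples of $1/d$. Indeed, by induction, they are cleared by the product of the denominators occurring in that formula: a threshold is 0 or 1, a max is 0 or the value of an argument, and a convex combination multiplies only values of disjoint subtrees.

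**Lemma 1.** *If every $F_r$ is simple, then $\mathbb P(\mathcal Q\mid\mathcal E)\ge\gamma$ if and only if at least half of the runs of the following procedure accept.*

1. *For each ground atom $r(a)$, parents first, guess $j\in\{1,\dots,d\}$, and set $r(a)=1$ if and only if $j\le d\,F_r^\mu(a)$.*
2. *Guess $j\in\{1,\dots,2d\}$, and accept if and only if $j\le d+d\,\mathbf 1_{\mathcal E}\,(\mathbf 1_{\mathcal Q}-\gamma)$.*

**Proof.** With uniform guesses, step 1 draws $\mu$ from $\mathbb P$. The fraction of accepting runs is therefore $\frac12+\frac12\big(\mathbb P(\mathcal Q\wedge\mathcal E)-\gamma\,\mathbb P(\mathcal E)\big)$. □

**Lemma 2.** *The problem of Section 3 with $k$ blocks of quantifiers $\exists,\forall$ reduces to inference with $N=2$, arity at most one, nesting level $k$, and no combination function other than max.*

**Proof.** Take a fair proposition for each variable in $\mathbf X$, a fair unary relation $\mathsf t$, and a relation $\mathsf f$ with $F_{\mathsf f}(Y)=1-\mathsf t(Y)$. The evidence $\mathcal E$ is $\mathsf t(1)=1\wedge\mathsf f(2)=1$. It makes the two elements stand for true and false, and it is independent of the propositions. Let $F_{\mathsf{sat}}$ be $\Phi$, with each bound variable $Y$ in $\psi$ replaced by $\mathsf t(Y)$, translated as in Section 2.2. Then $\mathbb P(\mathsf{sat}=1\mid\mathcal E)$ is the fraction of assignments that satisfy $\Phi$. □

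### 4.1. RBNs with no combination function

**Theorem 3.** *With bounded arity and no combination function, inference is PP-complete, whether the domain is listed or given in binary.*

**Proof.** No variable is bound, so $F_r(a)$ reads only atoms whose arguments occur in $a$. We may therefore discard the elements not named in $\mathcal Q$ or $\mathcal E$, keeping one if none is named. Polynomially many ground atoms remain, and the procedure of Lemma 1 runs in polynomial time. Hardness is Lemma 2 with $k=0$. □

### 4.2. RBNs with max

We now prove the main result, starting with its exponential cases.

**Theorem 4.** *When max is the only combination function, inference is in PEXP. It is PEXP-hard, already at nesting level one, in each of these cases:*

*(a) the domain size is given in binary and all relations have arity at most one;*

*(b) the domain has two elements and the arity is unbounded.*

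**Proof.** An input of length $n$ has $N\le2^n$ and at most $n$ variables, so each relation and each subformula has at most $2^{n^2}$ ground instances. With brute-force evaluation, the procedure of Lemma 1 runs in exponential time. This proves membership.

For hardness, let $L\in\mathsf{PEXP}$ and let $x$ be an input.

*The recurrence.* We use the usual form of a probabilistic machine, with its coin tosses written in advance. There are a deterministic one-tape machine $M$ and a polynomial $p$ with the following properties, where $T=2^{p(|x|)}$. Started on a tape $x\star y$ of length $T-1$, with $y$ a bit string, $M$ stays on these cells and halts in fewer than $T$ steps. Moreover, $x\in L$ if and only if $M$ accepts for at least half of the strings $y$.

(To obtain $M$, take a nondeterministic machine for $L$ that makes at most $B=2^{\mathrm{poly}(|x|)}$ binary choices. If the first $B$ bits of $y$ are the choices of a complete path padded with zeros, $M$ answers as that path does. Otherwise it answers with the next bit of $y$, which favors neither outcome. It ignores the later bits, so any sufficiently large $p$ will do.)

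Write the configuration at time $t$ as a word $C_t$ of $T-1$ letters, with the state attached to the scanned cell, and let a halting configuration repeat. The *history* is the word
$$w_0w_1\cdots w_{T^2-1}=\#C_0\,\#C_1\cdots\#C_{T-1}.$$
The next content of a cell depends only on that cell and its two neighbors, and a separator $\#$ stays a separator. Hence there is a function $f$, depending only on $M$, such that
$$w_0\cdots w_T=u\,y\,\#,\qquad w_{i+T}=f(w_{i-1},w_i,w_{i+1})\quad(1\le i<T^2-T).\tag{1}$$
Here $u=u_0u_1\cdots$ is the word $\#x\star$, with the initial state attached to $u_1$. Encode letters by $c$ bits, and extend $f$ arbitrarily to unused codes. System (1) determines each later letter from earlier ones, so for each $y$ its only solution is the history.

*The network.* Let $m=2p(|x|)$ and $N=2^m=T^2$. Take $m+c$ fair unary relations. At an element $X$, read the first $m$ as an address $\mathrm{adr}(X)\in\{0,\dots,N-1\}$, and the other $c$ as a letter $\mathrm{let}(X)$. Let $\varphi(X,Y,Z,W)$ be the conjunction of three conditions:

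1. $\mathrm{adr}(X)\ne\mathrm{adr}(Y)$.
2. The letter of $X$ is $u_i$ if $\mathrm{adr}(X)=i<|u|$, is 0 or 1 if $|u|\le\mathrm{adr}(X)<T$, and is $\#$ if $\mathrm{adr}(X)=T$.
3. If $\mathrm{adr}(Y)=\mathrm{adr}(X)+1$, $\mathrm{adr}(Z)=\mathrm{adr}(Y)+1$ and $\mathrm{adr}(W)=\mathrm{adr}(Y)+T$, then $\mathrm{let}(W)=f(\mathrm{let}(X),\mathrm{let}(Y),\mathrm{let}(Z))$.

We can write $\varphi$ as a Boolean formula in polynomial time. The function $f$ is a fixed table, and equality with a constant is a conjunction of literals. The test $|u|\le\mathrm{adr}(X)<T$ excludes $|u|$ constants and says that the upper half of the address bits vanish. Adding $2^s$ to an address means that, for some $j\ge s$, bit $j$ goes from 0 to 1, bits $s,\dots,j-1$ go from 1 to 0, and the other bits stay the same.

Complete the network with two propositions:
$$F_{\mathsf{valid}}=1-\max\{1-\varphi\mid X,Y,Z,W;\ X\ne Y\},$$
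$$F_{\mathsf{accept}}=\max\{\text{“}\mathrm{let}(X)\text{ carries the accepting state”}\mid X\}.$$
The constraint $X\neq Y$ does not weaken condition 2, since $N\ge2$. Nor does it weaken condition 3, whose premise implies it.

*The count.* All outcomes of the fair relations are equally likely. By the pigeonhole principle, condition 1 holds for all $X\ne Y$ exactly when $\mathrm{adr}$ is a bijection. The letters, listed by address, then form a word, and conditions 2 and 3 say exactly that this word solves (1) for some $y$.

So the outcomes with $\mathsf{valid}=1$ correspond one-to-one to pairs consisting of a bijection and a string $y$. There are $N!$ of them for each $y$. In particular $\mathbb P(\mathsf{valid}=1)>0$, and
$$\mathbb P(\mathsf{accept}=1\mid\mathsf{valid}=1)=\text{the fraction of strings }y\text{ for which }M\text{ accepts}.$$
This is at least $1/2$ if and only if $x\in L$. Since $N$ has $m+1$ bits, (a) follows.

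For (b), use the domain $\{1,2\}$. Replace each variable by an $m$-tuple, each unary relation by an $m$-ary one, and $X\ne Y$ by $\bigvee_j X_j\ne Y_j$. The same argument applies, with the $2^m$ tuples in place of the elements. □

The other two cases for max follow from the lemmas.

**Theorem 5.** *With a listed domain, bounded arity and max as the only combination function, inference is PSPACE-complete. If the nesting level is also at most a fixed $k\ge0$, it is $\mathsf{PP}^{\Sigma_k^p}$-complete.*

**Proof.** There are polynomially many ground atoms, so the procedure of Lemma 1 guesses polynomially many bits. A formula can be evaluated depth-first in polynomial space, keeping one tuple and one running maximum for each max. Counting the accepting runs one by one puts inference in PSPACE.

For the second upper bound, it suffices to evaluate formulas of level at most $k$ in polynomial time with a $\Sigma_k^p$ oracle. Level 0 is plain arithmetic. For $k\ge1$, a max of level at most $k$ reaches a value $t>0$ if and only if one of its arguments does, at some tuple satisfying the constraint. By induction, this test is in $\mathsf{NP}^{\Sigma_{k-1}^p}=\Sigma_k^p$. Binary search over the multiples of $1/d$ then evaluates each outermost max, and arithmetic does the rest.

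Both hardness claims follow from Lemma 2. □

### 4.3. RBNs with mean and threshold

We adopt the restriction that [10] places on these two functions.

**Assumption 6.** Combination expressions occur only in pairs of the form
$$\mathsf{threshold}\{F_1\cdot\mathsf{mean}\{G_1,\dots,G_\ell\mid\mathbf Y;\alpha\}+F_2\},$$
where $F_1$ and $F_2$ contain no combination expression.

**Theorem 7.** *Fix $k\ge0$. With a listed domain, bounded arity, Assumption 6 and nesting level at most $2k$, inference is $\mathsf C_{k+1}\mathsf P$-complete.*

**Proof.** All the formulas $F_r$ and $G_i$ are simple. By Lemma 1, membership follows if formulas of level at most $2k$ can be evaluated in polynomial time with a $\mathsf C_k\mathsf P$ oracle. Level 0 is arithmetic.

For $k\geq1$, consider the mean in an outermost pair. Let $K$ count the tuples $b$ satisfying $\alpha$. Let $S$ count the triples $(i,b,j)$ with $b$ satisfying $\alpha$ and $1\le j\le d\,G_i^\mu(a,b)$. The mean is $S/(d\ell K)$, or 0 if $K=0$. By induction, $K$ and $S$ count accepting paths of polynomial-time machines with a $\mathsf C_{k-1}\mathsf P$ oracle. Binary search with a $\mathsf C_k\mathsf P$ oracle finds both numbers, and the rest is arithmetic and comparison.

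For hardness, use the construction of Lemma 2, translating "$G$ holds for at least a fraction $\theta$ of the $\mathbf Y$" as $\mathsf{threshold}\{\frac12\mathsf{mean}\{G\mid\mathbf Y\}+\frac12(1-\theta)\}$. □

This implies the $\mathsf C_k\mathsf P$-hardness recorded in the table of [10]. Theorem 17 of [10] states $\mathsf C_k\mathsf P$-completeness at level $2k$. That index should be $k+1$, because the probability itself supplies one counting quantifier.

### 4.4. RBNs with polynomial-time functions

We work under the restrictions listed for this case in the table of [10].

**Theorem 8.** *Suppose that the domain is listed, that arity and nesting level are bounded, and that the combination functions are computable within a common polynomial time bound in the encoded length of their list of arguments. Then inference is in EXP. For a suitable polynomial-time function it is EXP-hard at nesting level one.*

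**Proof.** Each multiset has at most exponentially many members, and a bounded number of polynomial-time stages keeps all lengths and times exponential. So formulas can be evaluated in exponential time. Summing over the exponentially many interpretations gives $\mathbb P(\mathcal Q\wedge\mathcal E)$ and $\mathbb P(\mathcal E)$ exactly.

For hardness, let a machine decide an EXP-complete language in time $2^{p(|x|)}$. Encode $x$ by $q_x$, the reciprocal of the integer with binary expansion $1x$. Let $\mathsf{comb}$ return 1 on $K$ copies of $q_x$ if the machine accepts $x$ within $K$ steps, and 0 in all other cases. This function is polynomial-time computable. For $N=2$, the proposition with formula $\mathsf{comb}\{q_x\mid Y_1,\dots,Y_{p(|x|)}\}$ has probability 1 if $x$ is accepted, and 0 otherwise. □

## 5. Conclusion

We have reproved the classification for max using one sampling procedure, one translation of quantified Boolean formulas, and one recurrence on randomly addressed elements. For a binary domain size, the proof also lowers the arity needed for PEXP-hardness from two in [10] to one. Our reduction places the input in the network, as the inference problem allows, whereas that of [10] places it in the evidence. We have not treated query complexity, the separate problem in which the network is fixed.
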